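\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\vol}{vol}
\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{\bf A Necessary and Sufficient Condition for the Consistency of Tanh Networks with Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large neural networks are commonly protected from overfitting by a penalty on their weights. Shen and Lin proved that $\ell_1$-penalized tanh networks with one hidden layer are consistent when the width and the output weights are constrained to grow slowly. We remove these constraints and determine exactly how much regularization is then needed. For the penalty $\lambda_n\norm{\theta}_q^q$, $1\le q\le2$, in input dimension $d$, penalized least squares is consistent if and only if $\lambda_n\to0$ and $\lambda_nn^{1+q/d}/(\log n)^q\to\infty$. Sufficiency holds for every design on a compact set, every square integrable regression function and errors with finite variance. Necessity holds at every single nonzero regression function, provided that there is noise and the design is not singular. The proof approximates all networks with bounded penalty by a complex algebraic variety built from the poles of tanh. It also gives matching upper and lower risk bounds, and the minimax rate on Sobolev balls without logarithmic loss.
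\end{abstract}

\section{Introduction}
Neural networks often have more parameters than there are observations. Their complexity is then controlled by a penalty, usually the $\ell_1$-norm or the squared $\ell_2$-norm of the weights. A basic statistical question is how strong this penalty has to be for the fitted network to converge to the regression function.

The classical theory combines universal approximation \cite{cybenko} with a restriction on the size of the network \cite{barron,lugosi,shen19}. Shen and Lin \cite{shenlin} extended this approach to penalized least squares. They considered tanh networks with $r_n$ hidden units, output weights of $\ell_1$-norm at most $V_n$, and an $\ell_1$-penalty on all parameters. Their Theorem 4 gives consistency in the empirical norm if
\begin{equation}\label{eq:SL}
r_nV_n^2\log(r_nV_n)=o(n),\qquad \lambda_n=o\big(r_n^{-1/2}\wedge r_n^{-(\nu-1)/(2\nu)}\big),
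\end{equation}
where $\nu$ is a {\L}ojasiewicz exponent. The first condition excludes overparameterized networks, and the second allows $\lambda_n=0$. In this result it is therefore the constraint that prevents overfitting.

Other work lets the penalty play that role. Tuning parameters of order $n^{-1/2}$, up to logarithms, are used by Massart and Meynet \cite{massart} for threshold units, by Taheri, Xie and Lederer \cite{taheri} for deep networks with an $\ell_1$-type penalty, and by Zhan and Xia \cite{zhan} for deep ReLU networks of arbitrary width. For shallow ReLU networks, Parhi and Nowak \cite{parhi} and Yang and Zhou \cite{yang} obtained minimax rates up to logarithms, the latter for H\"older smoothness below $(d+3)/2$. For smooth activations, Liu et al.\ \cite{liu} obtained such rates for all orders of smoothness with constrained networks of fixed depth. These results give sufficient conditions. To our knowledge, the tuning sequences that make an unconstrained penalized network consistent have not been characterized.

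This paper gives the characterization for the networks of \cite{shenlin}. With the penalty $\lambda_n\norm{\theta}_q^q$, $1\le q\le2$, and no constraint on width or weights, Theorem \ref{thm:main} shows that consistency in the empirical norm is equivalent to
\begin{equation}\label{eq:star}
\lambda_n\to0\qquad\text{and}\qquad \frac{\lambda_n\,n^{1+q/d}}{(\log n)^q}\to\infty .
\end{equation}
The critical level thus lies below $1/n$, and far below $n^{-1/2}$. Condition \eqref{eq:star} is also sufficient for every sieve, however fast it grows, and it implies consistency at new design points. Behind it are matching bounds showing that, for small $\lambda_n$, the estimator has of order $\min\{n,(\log n)^d(n\lambda_n)^{-d/q}\}$ effective parameters.

Several ingredients have precedents. Analytic networks with bounded weights are close to polynomials and can be compressed to a size that does not depend on the width \cite{attali,wang}. We use polynomials only for the poles of the network that are far from the real axis, and observe that the penalty bounds the number of the others. Covering numbers of real varieties were bounded in \cite{zhang,basu}, with applications to networks in \cite{zhang}. Those bounds contain the logarithm of the ambient dimension, which would shift the threshold. We avoid this loss by using complex varieties and counting separated points with Lelong's inequality, as in Gromov's entropy argument \cite{gromov}. The lower bound uses the classical scheme of $O(K^{d-1})$ directions with $O(K)$ units each \cite{petrushev}, for which we track the size of the weights.

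Section \ref{sec:general} proves a risk bound for penalized least squares over general nearly algebraic classes. Section \ref{sec:nn} applies it to tanh networks and proves the converse. Section \ref{sec:conc} discusses what remains open.

\section{Penalized Least Squares over Nearly Algebraic Classes}\label{sec:general}
We observe
\[
Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n .
\]
The $X_i$ are i.i.d.\ with law $P$ on a compact set $\X\subset\R^d$, and $f_0\in L_2(P)$. The errors are i.i.d., independent of the design, with mean zero and variance $\sigma^2<\infty$. We write $\norm\cdot$ for the $L_2(P)$-norm, $\norm\cdot_n$ and $\ip\cdot\cdot$ for the empirical norm and inner product, and $|\cdot|$ for the Euclidean norm. For functions, $\norm\cdot_\infty$ is the supremum norm on $\X$.

Let $\{f_\theta:\theta\in\Theta_n\}$ be a family of real functions, let $J\ge0$ be a penalty, and put $\Q_n(f)=\norm{Y-f}_n^2$. The estimator is $\hat f_n=f_{\hat\theta_n}$, where $\hat\theta_n\in\Theta_n$ is any measurable choice with
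\begin{equation}\label{eq:est}
\Q_n(\hat f_n)+\lambda_nJ(\hat\theta_n)\le\inf_{\theta\in\Theta_n}\{\Q_n(f_\theta)+\lambda_nJ(\theta)\}+\eta_n .
\end{equation}
Here $\lambda_n,\eta_n\ge0$ are deterministic and $\eta_n\to0$. The penalty is attached to the parameter, so identifiability plays no role. Expanding the squares gives the usual basic inequality (Lemma 1 in \cite{shenlin}): for every $\theta\in\Theta_n$,
\begin{equation}\label{eq:basic}
\norm{\hat f_n-f_0}_n^2+\lambda_nJ(\hat\theta_n)\le\norm{f_\theta-f_0}_n^2+\lambda_nJ(\theta)+2\ip{\epsilon}{\hat f_n-f_\theta}+\eta_n .
\end{equation}
We control the inner product with the following measure of complexity.

\begin{mydef}
A cone is an irreducible algebraic variety $W$ in a finite-dimensional complex vector space that is invariant under scalar multiplication. Its size is
\[
\size(W)=\dim W+\log\deg W .
\]
For a class $\mathcal G$ of real functions on $\X$, we write $\size_n(\mathcal G)\le D$ if there is a cone $W$ of size at most $D$, in a finite-dimensional space of complex functions on $\X$, such that every $f\in\mathcal G$ is within supremum distance $1/n$ of a real-valued member of $W$.
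\end{mydef}

The size of a linear space is its dimension. We use four standard facts; see \cite{heintz} for the first two and \cite{chirka} for the others. In (F2)--(F4), $W\subset\C^n$ is an irreducible variety of dimension $k$, and $\vol$ is $2k$-dimensional volume.
\begin{enumerate}
\item[(F1)] Products of irreducible varieties are irreducible; their dimensions add and their degrees multiply. Passing to the Zariski closure of a linear image preserves irreducibility and increases neither dimension nor degree. Hence a linear image of a cone lies in a cone of no larger size, and a sum $W_1+W_2$ of cones lies in a cone of size at most $\size(W_1)+\size(W_2)$.
\item[(F2)] (B\'ezout) A system of $k$ equations of degree at most $L$ in $k$ unknowns has at most $L^k$ isolated solutions. A finite intersection of $W$ with an affine subspace has at most $\deg W$ points, with equality for a generic subspace of codimension $k$.
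\item[(F3)] (Lelong) For $w\in W$ and the Euclidean ball $B(w,r)$,
\[
\pi^kr^{2k}/k!\le\vol(W\cap B(w,r))\le\deg W\cdot\pi^kr^{2k}/k! .
\]
\item[(F4)] (Wirtinger) For Borel $A\subset W$, $\vol(A)=\sum_{|I|=k}\int\#(A\cap\pi_I^{-1}(y))\,dy$, where $\pi_I:\C^n\to\C^I$ are the coordinate projections.
\end{enumerate}

The first lemma bounds the size of a secant variety. The division by $m$ inside the logarithm, which comes from permuting the summands, is needed for the exact threshold.

\begin{lemma}[Sums of $m$ Terms]\label{lem:secant}
Let $\Phi$ be a polynomial map of degree at most $\ell$ from $\C^d$ to a finite-dimensional complex vector space, and let $m\ge1$. The set $\{\sum_{j=1}^ma_j\Phi(u_j):a_j\in\C,\ u_j\in\C^d\}$ lies in a cone of size at most $C_d\,m\log(2+\ell^d/m)$.
\end{lemma}

\begin{proof}
Put $p=\lceil m^{1/d}\rceil$, $L=\ell+2dp$ and $k=(d+1)m$. For $y_1,\dots,y_m\in\C^{d+1}$ let
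\[
\Psi(y_1,\dots,y_m)=\Big(\sum_{j=1}^my_j^\beta\Big)_{|\beta|=L},
\]
where $\beta$ runs over multi-indices. Taking $y_j=a_j^{1/L}(1,u_j)$ shows that our set lies in a linear image of the cone $W=\overline{\Psi(\C^k)}$. By (F1), it suffices to bound $\size(W)$.

The transpose of the differential of $\Psi$ sends a form $F$ of degree $L$ to $(\nabla F(y_j))_{j\le m}$. Take $y_j=(1,u_j)$ with distinct $u_j\in\{1,\dots,p\}^d$. By Euler's identity, prescribing $\nabla F(y_j)$ amounts to prescribing the value and gradient of $F(1,\cdot)$ at $u_j$. Tensor product Hermite interpolation does this with degree at most $d(2p-1)\le L$. So the differential is injective at this point, and $\dim W=k$.

The map $\Psi$ is invariant under permuting the $y_j$ and multiplying each by an $L$th root of unity. These operations form a group of order $L^mm!$. The points where the stabilizer is nontrivial or the differential is not injective form a proper algebraic subset $Z\subset\C^k$. Both $\Psi(Z)$ and $W\setminus\Psi(\C^k)$ lie in algebraic sets of dimension less than $k$. A generic affine subspace of codimension $k$ misses them and meets $W$ in $\deg W$ points. Its preimage under $\Psi$ is defined by $k$ equations of degree at most $L$. This preimage has at least $L^mm!\deg W$ points, and they are isolated because $\Psi$ is locally injective off $Z$. By (F2),
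\[
\deg W\le L^{dm}/m!\le(eL^d/m)^m .
\]
Since $L^d\le C_d(\ell^d+m)$, the claim follows.
\end{proof}

Let $\chi(u)=|u|^2/(1+|u|^2)$, applied to vectors coordinatewise.

\begin{lemma}[Covering Numbers]\label{lem:cover}
Let $W\subset\C^n$ be a cone of dimension $k\ge1$.
\begin{enumerate}
\item[(a)] For $0<\delta\le1$, a $\delta$-separated subset of $\{w\in W:|w|\le1\}$ has at most $(3/\delta)^{2k}\deg W$ points.
\item[(b)] The set $\chi(W)$ is covered by at most $(e^3n/k)^k\deg W$ Euclidean balls of radius $4\sqrt k$ with centers in $\chi(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The balls of radius $\delta/2$ around the points are disjoint and lie in $B(0,3/2)$. Apply both inequalities of (F3).

(b) Consider the product chordal metric and the measure given by
\begin{align*}
\kappa(z,z')^2&=\sum_{i=1}^n\frac{|z_i-z_i'|^2}{(1+|z_i|^2)(1+|z_i'|^2)},\\
\mu(A)&=\sum_{|I|=k}\int\#(A\cap\pi_I^{-1}(y))\prod_{i\in I}(1+|y_i|^2)^{-2}\,dy .
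\end{align*}
Almost every fiber of $\pi_I$ in $W$ is finite, so (F2) gives $\mu(W)\le\binom nk\pi^k\deg W$.

Fix $w\in W$. The map $z_i\mapsto(z_i-w_i)/(1+\bar w_iz_i)$ rotates the Riemann sphere in each coordinate, so it preserves $\kappa$ and $\mu$. It sends $w$ to $0$. Up to algebraic sets of smaller dimension, which are $\mu$-null, it sends $W$ onto an irreducible $k$-dimensional variety $W'$ through $0$. On $B(0,\sqrt k)$ we have $\kappa(z,0)<\sqrt k$ and $\prod_{i\in I}(1+|z_i|^2)^{-2}\ge e^{-2k}$. By (F4) and (F3),
\[
\mu\{z\in W:\kappa(z,w)<\sqrt k\}\ge e^{-2k}\vol(W'\cap B(0,\sqrt k))\ge e^{-2k}\pi^k .
\]
A maximal $2\sqrt k$-separated subset of $(W,\kappa)$ thus has at most $e^{2k}\binom nk\deg W$ points. Finally, $\chi(u)$ is the square of the chordal distance from $u$ to $0$, and this distance is at most one. Hence $|\chi(z)-\chi(z')|\le2\kappa(z,z')$.
\end{proof}

\begin{lemma}[Uniform Convergence]\label{lem:ulln}
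If $\mathcal G$ is separable in the supremum norm and $\size_n(\mathcal G)\le D-1$ with $1\le D\le n$, then for a universal constant $C$,
\[
E\sup_{f\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\chi(f(X_i)-f_0(X_i))-\int\chi(f-f_0)\,dP\Big|\le C\sqrt{\frac Dn\log\frac{e^4n}{D}} .
\]
\end{lemma}

\begin{proof}
Fix the design. By (F1), the vectors $(f(X_i)-f_0(X_i))_{i\le n}$ are coordinatewise within $1/n$ of real points of a cone of size at most $D$. The function $\chi$ is $1$-Lipschitz on $\R$. By Lemma \ref{lem:cover}(b), the images of these vectors under $\chi$ have a $\norm\cdot_n$-net in $[0,1]^n$ of radius $5\sqrt{D/n}$ and cardinality at most $(e^4n/D)^D$. Symmetrization and the maximal inequality for finitely many Rademacher sums give the bound.
\end{proof}

To allow heavy tails, we split the errors as
\begin{equation}\label{eq:split}
\epsilon_i=\xi_i+\zeta_i,\qquad Ee^{t\xi_i}\le e^{\tau^2t^2/2}\quad\text{for all }t\in\R,
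\end{equation}
where $\xi_i$ is a fixed function of $\epsilon_i$. For sub-Gaussian errors we take $\zeta_i=0$. In general we take for $\xi_i$ the centered version of $\epsilon_i1\{|\epsilon_i|\le\tau\}$. Then \eqref{eq:split} holds by Hoeffding's lemma, and $E\zeta_1^2\to0$ as $\tau\to\infty$.

\begin{thm}\label{thm:general}
For every $\tau>0$ there are $a\in(0,1]$ and $C_\tau<\infty$ with the following property. Suppose that \eqref{eq:split} holds and that, for some $D\ge1$,
\begin{equation}\label{eq:hyp}
\size_n\{f_\theta:\theta\in\Theta_n,\ n\lambda_nJ(\theta)\le k\}\le D+ak\quad\text{for all integers }1\le k\le n/a .
\end{equation}
Then
\[
E\big[\norm{\hat f_n-f_0}_n^2+\lambda_nJ(\hat\theta_n)\big]\le3\inf_{\theta\in\Theta_n}\big\{\norm{f_\theta-f_0}^2+\lambda_nJ(\theta)\big\}+\frac{C_\tau D}{n}+16E\zeta_1^2+2\eta_n .
\]
\end{thm}

\begin{proof}
Fix $\theta\in\Theta_n$, condition on the design, and identify functions with their vectors of values. For $k\le n/a$, evaluate the cone in \eqref{eq:hyp} at the design and add the line $\C f_\theta$. By (F1), the result lies in a cone $W_k\subset\C^n$ of size at most $D+ak+1$. For $k>n/a$ put $W_k=\C^n$, which obeys the same bound. Let
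\[
A_k=\{w\in W_k\cap\R^n:|w|\le1\},\qquad Z_k=\sup_{w\in A_k}\xi^Tw .
\]
Dudley's inequality (Theorem 8.1.6 in \cite{vershynin}) states that, with probability at least $1-2e^{-t}$,
\[
Z_k\le C\tau\Big(\int_0^1\sqrt{\log N(u,A_k)}\,du+\sqrt t\Big),
\]
where $N$ is the Euclidean covering number. With Lemma \ref{lem:cover}(a), this gives a universal constant $c_1$ such that $\mathbb P(Z_k^2>c_1\tau^2(D+ak+t))\le2e^{-t}$ for all $t\ge0$. Choose $a=\min\{1,(64c_1\tau^2)^{-1}\}$ and put
\[
Z=\sup_{k\ge1}\big(Z_k^2-c_1\tau^2(D+2ak)\big)_+ .
\]
Then $EZ\le2c_1\tau^2\sum_{k\ge1}e^{-ak}\le2c_1\tau^2/a$.

Let $h=\hat f_n-f_\theta$ and $k=\lfloor n\lambda_nJ(\hat\theta_n)\rfloor+1$. There is $w\in W_k\cap\R^n$ with $\norm{h-w}_n\le1/n$. Therefore
\begin{align*}
2\ip\epsilon h&\le\frac{\norm w_n^2}{16}+\frac{16Z_k^2}{n}+\frac{2\norm\xi_n}{n}+\frac{\norm h_n^2}{8}+8\norm\zeta_n^2\\
&\le\frac{\norm h_n^2}{4}+\frac{\lambda_nJ(\hat\theta_n)}2+8\norm\zeta_n^2+\frac{16Z+16c_1\tau^2D+1+2\norm\xi_n}{n}.
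\end{align*}
Insert this into \eqref{eq:basic} and use $\norm h_n^2\le2\norm{\hat f_n-f_0}_n^2+2\norm{f_\theta-f_0}_n^2$. Moving the terms that contain $\hat\theta_n$ to the left and taking expectations proves the theorem.
\end{proof}

\section{Neural Networks}\label{sec:nn}
Let $\Theta$ be the set of all real parameter vectors, of any finite width $r$, for the networks
\[
f_\theta(x)=\alpha_0+\sum_{j=1}^r\alpha_j\tanh(\gamma_j^Tx+\gamma_{0,j}).
\]
Fix $q\in[1,2]$ and take
\[
J(\theta)=\norm\theta_q^q=\sum_{j=0}^r|\alpha_j|^q+\sum_{j=1}^r\sum_{i=0}^d|\gamma_{i,j}|^q .
\]
The case $q=1$ is the penalty of \cite{shenlin}, and $q=2$ is weight decay. A sequence $\Theta_n\subset\Theta$ is called a \emph{sieve} if every $\theta\in\Theta$, padded with zero units if necessary, belongs to $\Theta_n$ for all large $n$. This includes the sieves of \cite{shenlin} with arbitrary growth rates, and also $\Theta_n=\Theta$.

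Fix $\rho\ge1$ such that $\norm x_1\le\rho$ on $\X$. Constants may depend on $d$, $q$ and $\rho$, and we assume $n\ge3$. The effective number of parameters will be
\[
D_n=(\log n)^d\max\{1,(n\lambda_n)^{-d/q}\},
\]
with $D_n=\infty$ if $\lambda_n=0$.

\subsection{An upper bound for networks of arbitrary width}

\begin{prop}\label{prop:size}
There is $C_0\ge1$ such that, for $1\le R\le n^4$ and $0\le B\le n^4$,
\[
\size_n\{f_\theta:\theta\in\Theta,\ J(\theta)\le B\}\le C_0\big\{(R\log n)^d+B/R^q\big\}.
\]
\end{prop}

\begin{proof}
Put $K=\lceil AR\log n\rceil$ and $M=K^d+2(2\rho)^qB/R^q$, where the constant $A\ge1$ is chosen below. Let $J(\theta)\le B$.

\emph{Step 1: poles.} Units with $\gamma_j=0$ are constant. For the others, since tanh is odd, we may assume that $\omega_j=\gamma_j/\norm{\gamma_j}_\infty$ has a coordinate equal to $1$. Put $b_j=\rho\norm{\gamma_j}_\infty$ and $t_j=\omega_j^Tx/\rho\in[-1,1]$. With $p_k=\pi(k+\frac12)$, the expansion $\tanh u=\sum_{k\ge0}2u/(u^2+p_k^2)$ gives
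\begin{equation}\label{eq:poles}
\alpha_j\tanh(\gamma_j^Tx+\gamma_{0,j})=-\frac{2\alpha_j}{b_j}\sum_{k\ge0}\operatorname{Re}\frac1{z_{jk}-t_j},\qquad z_{jk}=\frac{\ii p_k-\gamma_{0,j}}{b_j}.
\end{equation}
Define the \emph{level} of $(j,k)$ as the smallest integer $l\ge0$ with $\operatorname{Im}z_{jk}=p_k/b_j>2^{-l}/R$. We have $\#\{k:p_k\le u\}\le u^q$ for all $u\ge0$, because the count is zero for $u<\pi/2$ and at most $2u/\pi$ otherwise. So the number of pairs of level $l\ge1$ is at most
\begin{equation}\label{eq:count}
\sum_j(2^{1-l}b_j/R)^q\le2^{-l}(2\rho)^qB/R^q\le2^{-l-1}M .
\end{equation}
In particular, only levels with $2^l\le M$ occur.

\emph{Step 2: polynomial approximation of each pole.} Let $y=\operatorname{Im}z>0$ and write $z=(w+w^{-1})/2$ with $|w|<1$. Then $y\le(|w|^{-1}-|w|)/2\le|w|^{-1}-1$, so $|w|\le(1+y)^{-1}$. The Chebyshev polynomials of the second kind satisfy $|U_{m-1}|\le m$ on $[-1,1]$, and
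\[
\frac1{z-t}=\frac{2w}{1-2tw+w^2}=2\sum_{m\ge1}U_{m-1}(t)w^m .
\]
Let $H_\ell(t,w)=2\sum_{m=1}^\ell U_{m-1}(t)w^m$. Summing the tail yields
\begin{equation}\label{eq:tail}
\sup_{|t|\le1}\Big|\frac1{z-t}-H_\ell(t,w)\Big|\le\frac{4\ell\,(1+y)^{1-\ell}}{y^2}.
\end{equation}
In \eqref{eq:poles}, replace each fraction of level $l$ by $H_\ell$ with $\ell=2^lK\le MK$. Since $1+u\ge2^u$ on $[0,1]$,
\[
(1+y)^{1-\ell}\le(1+2^{-l}/R)^{1-\ell}\le2\cdot2^{-K/R}.
\]
Moreover $\sum_kp_k^{-2}=1/2$ and $\sum_j|\alpha_j|b_j\le\rho\norm\theta_2^2\le\rho B^{2/q}$. By \eqref{eq:tail}, the total error is at most
\[
8MK\,2^{-K/R}\sum_j|\alpha_j|b_j\le CA^{d+1}n^{5d+13-A\log2}.
\]
Choose $A$ so that this is at most $1/n$ for all $n\ge3$.

\emph{Step 3: the cone.} For each $j$, the series of replaced terms of level $0$ converges uniformly in $t_j\in[-1,1]$, since \eqref{eq:poles} does and the errors are summable. Its sum is a polynomial in $t_j$ of degree less than $K$. Thus the constants and all terms of level $0$ add up to a polynomial in $x$ of degree less than $K$. These polynomials form a linear space of dimension at most $K^d$.

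Now let $l\ge1$ and $2^l\le M$. We have $2\operatorname{Re}H_\ell(t,w)=H_\ell(t,w)+H_\ell(t,\bar w)$ for real $t$. By \eqref{eq:count}, level $l$ therefore contributes a linear combination of at most $m_l=\lfloor2^{-l}M\rfloor$ polynomials $x\mapsto H_\ell(\omega^Tx/\rho,w)$. Sort them into $d$ groups according to a coordinate of $\omega$ that equals $1$. Within a group, they are values of one polynomial map of degree at most $2\ell$ in $d$ variables, namely $w$ and the other coordinates of $\omega$. Since $m_l\ge2^{-l-1}K^d$, Lemma \ref{lem:secant} and (F1) place the contribution of level $l$ in a cone, independent of $\theta$, of size at most
\[
Cm_l\log\big(2+(2^{l+1}K)^d/m_l\big)\le C\,l\,2^{-l}M .
\]
Adding all levels and restricting to $\X$ gives, by (F1), a cone of size at most $CM$.
\end{proof}

\begin{thm}\label{thm:upper}
Assume \eqref{eq:split}. There are $C$ and $n_0$, depending only on $\tau,d,q,\rho$, such that for $n\ge n_0$, $\lambda_n\ge n^{-3}$ and every $\Theta_n\subset\Theta$,
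\[
E\big[\norm{\hat f_n-f_0}_n^2+\lambda_nJ(\hat\theta_n)\big]\le3\inf_{\theta\in\Theta_n}\big\{\norm{f_\theta-f_0}^2+\lambda_nJ(\theta)\big\}+\frac{CD_n}{n}+16E\zeta_1^2+2\eta_n .
\]
\end{thm}

\begin{proof}
Take $a$ from Theorem \ref{thm:general}. For $k\le n/a$, apply Proposition \ref{prop:size} with $B=k/(n\lambda_n)$ and $R^q=\max\{1,C_0/(an\lambda_n)\}$. Both $B$ and $R$ are at most $n^4$ for large $n$. Since $C_0B/R^q\le ak$, condition \eqref{eq:hyp} holds with $D=C_0(R\log n)^d\le CD_n$.
\end{proof}

\subsection{A matching lower bound}
We first show that frequencies up to $K$ can be produced by $O(K^d)$ units with slopes of order $K/\log n$.

\begin{prop}\label{prop:approx}
Let $0<\delta<1$ and let $K$ be an integer with $(\log n)^2\le K\le n$. For every real-valued trigonometric polynomial $g(x)=\sum_{k\in\mathbb Z^d,\,\norm k_\infty\le K}c_ke^{\ii k^Tx/\rho}$ there is $\vartheta\in\Theta$ with output bias $\alpha_0=0$ such that
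\[
\norm{f_\vartheta-g}_\infty\le\frac{C_\delta\norm c_1}{n^2},\qquad
J(\vartheta)\le C_\delta\Big\{\frac{K^{d+q}}{(\log n)^q}+Kn^\delta\norm c_1^q\Big\}.
\]
\end{prop}

\begin{proof}
Put $\beta=\delta/10$, $h=\beta/K$ and $R=K/(\beta\log n)\ge10\log n$.

\emph{Step 1: one variable.} Let $\phi(t)=\frac R2\cosh^{-2}(Rt)$ and
\[
\psi(t)=\int_t^{t+h}\phi=\tfrac12\{\tanh(R(t+h))-\tanh(Rt)\}.
\]
Its Fourier transform is
\[
\hat\psi(r)=\int\psi(t)e^{-\ii rt}dt=\frac{e^{\ii rh}-1}{\ii r}\cdot\frac u{\sinh u},\qquad u=\frac{\pi|r|}{2R}.
\]
Since $e^{-u}\le u/\sinh u\le2e^{-u/2}$, for $|r|\le K$ and integers $m\neq0$ we have
\[
|\hat\psi(r)|\ge\tfrac12hn^{-2\beta},\qquad|\hat\psi(r+2\pi m/h)|\le2hn^{-4|m|}.
\]
Poisson summation gives
\[
\sum_{j\in\mathbb Z}e^{\ii rjh}\psi(t-jh)=\frac1h\sum_{m\in\mathbb Z}\hat\psi(r+2\pi m/h)\,e^{\ii(r+2\pi m/h)t}.
\]
For $|t|\le1$, the terms with $|jh|>3$ contribute at most $\int_{|v|\ge1}\phi(v)\,dv\le2e^{-2R}$. Hence
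\[
\sup_{|t|\le1}\Big|e^{\ii rt}-\frac h{\hat\psi(r)}\sum_{|jh|\le3}e^{\ii rjh}\psi(t-jh)\Big|\le Cn^{-3}.
\]
The approximant is a combination of the units $\tanh(R(t-jh))$, $|jh|\le4$, with complex coefficients of modulus at most $2n^{2\beta}$.

\emph{Step 2: directions.} Let $T\subset[-1,1]$ be the set of $p=4K$ Chebyshev nodes. Polynomial interpolation on $T$ has Lebesgue constant $O(\log p)$. For $|b|\le K$ it approximates $v\mapsto e^{\ii bv}$ on $[-1,1]$ with error at most
\[
\frac{2K^p}{2^{p-1}p!}\le4(e/8)^{4K}\le4n^{-4}.
\]
Let $\Omega$ be the set of vectors in $\R^d$ with one coordinate equal to $1$ and the others in $T$, so $\#\Omega\le d(4K)^{d-1}$. Write each frequency as $k=r\omega$, where $|r|\le K$, $\norm\omega_\infty=1$ and one coordinate of $\omega$ equals $1$. Interpolating in each of the other $d-1$ coordinates gives, uniformly on $\X$,
\[
e^{\ii k^Tx/\rho}=\sum_{\nu\in\Omega}b_{k,\nu}e^{\ii r\nu^Tx/\rho}+O(n^{-4}),\qquad\sum_\nu|b_{k,\nu}|\le C(\log n)^{d-1}.
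\]

Apply Step 1 with $t=\nu^Tx/\rho$. Each $e^{\ii k^Tx/\rho}$ is then within $Cn^{-2}$ of a combination of the units
\[
\tanh(R\nu^Tx/\rho-Rjh),\qquad\nu\in\Omega,\quad|jh|\le4,
\]
whose coefficient vector has $\ell_q$-norm at most $C_\delta K^{1/q}n^{2\beta}(\log n)^{d-1}$. These units do not depend on $k$. There are at most $C_\delta K^d$ of them, and their inner weights and biases contribute at most $C_\delta K^dR^q$ to $J$. Multiply by $c_k$, sum over $k$ and take real parts. By the triangle inequality in $\ell_q$, the output weights contribute at most $C_\delta Kn^\delta\norm c_1^q$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $\Theta_n=\Theta$ and $\sigma>0$, and suppose that $P$ is not singular with respect to Lebesgue measure. Put $v_n=\min\{1,D_n/n\}$. If $n\lambda_n(\log n)^q\to0$ and $\eta_n=o(v_n)$, then for every $\delta>0$ there is $c>0$ such that, for every $f_0$,
\[
\liminf_{n\to\infty}\mathbb P\big(\norm{\hat f_n-f_0}_n^2\ge cv_n\big)\ge1-\delta .
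\]
The same statement holds along any subsequence of sample sizes.
\end{thm}

\begin{proof}
Choose a Borel set $S\subset\X$ with $P(S)>0$ on which $P$ is bounded by a multiple of Lebesgue measure, and put $m_0=\sigma^2P(S)$. For $b\in(0,1/3]$ to be chosen, let
\[
K=\lfloor b(nv_n)^{1/d}\rfloor,\qquad N=(2K+1)^d .
\]
For large $n$ we have $K\ge(\log n)^2$, by the assumption on $\lambda_n$, and $b^dnv_n\le N\le n$.

\emph{Step 1: a function correlated with the noise.} Let $\mathcal K(x)=\sum_{\norm k_\infty\le K}e^{\ii k^Tx/\rho}$ and
\[
g(x)=\frac1n\sum_{j=1}^n\epsilon_j1_S(X_j)\mathcal K(x-X_j),\qquad G_{ij}=1_S(X_j)\mathcal K(X_i-X_j).
\]
Then $G_{ii}=N1_S(X_i)$. The set $\X$ lies in one period cell of $\mathcal K$, so Parseval's identity gives $EG_{ij}^2\le CN$ for $i\ne j$. Writing $(c_k)$ for the coefficients of $g$, we obtain
\[
E\sum_k|c_k|\le\frac{\sigma N}{\sqrt n},\qquad
E\norm g_n^2=\frac{\sigma^2}{n^3}\sum_{i,j}EG_{ij}^2\le\frac{CN}n,
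\]
\[
E\Big(\frac1{n^2}\sum_{i\ne j}\epsilon_i\epsilon_jG_{ij}\Big)^2=\frac{\sigma^4}{n^4}\sum_{i\ne j}E(G_{ij}^2+G_{ij}G_{ji})\le\frac{CN}{n^2},
\]
with $C$ independent of $b$. As $N\to\infty$, the last bound and the law of large numbers for the diagonal terms give $\ip\epsilon g=(m_0+o_p(1))N/n$. By Markov's inequality there is $L\ge m_0$, independent of $b$, such that for large $n$, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\ip\epsilon g\ge\frac{3m_0N}{4n},\qquad\norm g_n^2\le\frac{LN}n,\qquad\sum_k|c_k|\le\frac{LN}{\sqrt n},\qquad\norm\epsilon_n\le L .
\end{equation}
We work on this event. All $o(\cdot)$ terms below are deterministic.

\emph{Step 2: its penalty.} Put $t=m_0/(2L)$. Apply Proposition \ref{prop:approx} to $tg$, with $1/(4d)$ in the role of $\delta$, and call the resulting network $u=f_\vartheta$. Then $\norm{u-tg}_\infty=o(N/n)$. Since $K^d\le n$ and $q-1\le q/2$,
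\[
\frac{Kn^{1/(4d)}(N/\sqrt n)^q}{K^{d+q}}\le CK^{(d-1)(q-1)}n^{1/(4d)-q/2}\le Cn^{-1/(4d)} .
\]
Thus $J(\vartheta)\le C_1K^{d+q}/(\log n)^q$ for large $n$, where $C_1$ depends only on $d,q,\rho$. The definition of $K$ gives $\lambda_nK^q/(\log n)^q\le b^q/n$. Choose $b$ so small that $C_1b^q\le tm_0/4$. Then $\lambda_nJ(\vartheta)\le tm_0N/(4n)$.

\emph{Step 3: comparison.} Appending the units of $\vartheta$ to $\hat\theta_n$ gives the network $\hat f_n+u$, with penalty $J(\hat\theta_n)+J(\vartheta)$. By \eqref{eq:est}, $\Q_n(\hat f_n)\le\Q_n(\hat f_n+u)+\lambda_nJ(\vartheta)+\eta_n$. Expanding the squares and using \eqref{eq:event}, we find for large $n$ that
\begin{align*}
2\ip{\hat f_n-f_0}u&\ge2\ip\epsilon u-\norm u_n^2-\lambda_nJ(\vartheta)-\eta_n\\
&\ge\Big(\frac32tm_0-t^2L-\frac14tm_0-o(1)\Big)\frac Nn\ \ge\ \frac{tm_0N}{2n}.
\end{align*}
Since $\norm u_n\le2t\sqrt{LN/n}$, the Cauchy--Schwarz inequality gives
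\[
\norm{\hat f_n-f_0}_n^2\ge\frac{m_0^2}{64L}\cdot\frac Nn\ge\frac{m_0^2b^d}{64L}\,v_n .\qedhere
\]
\end{proof}

\subsection{The consistency theorem}
The two bounds combine to give the main result.

\begin{thm}\label{thm:main}
Let $d\ge1$ and $1\le q\le2$.
\begin{enumerate}
\item[(a)] Suppose that $\lambda_n\to0$ and $\lambda_nn^{1+q/d}/(\log n)^q\to\infty$. Then for every sieve, including $\Theta_n=\Theta$, every $P$, every $f_0\in L_2(P)$ and all centered errors with finite variance,
\[
E\norm{\hat f_n-f_0}_n^2\to0\qquad\text{and}\qquad E\int\min\{1,(\hat f_n-f_0)^2\}\,dP\to0 .
\]
\item[(b)] Conversely, let $\Theta_n=\Theta$ and $\sigma>0$, and suppose that $P$ is not singular with respect to Lebesgue measure. If $\norm{\hat f_n-f_0}_n\to0$ in probability for one $f_0$ with $\norm{f_0}>0$, then $\lambda_n\to0$ and $\lambda_nn^{1+q/d}/(\log n)^q\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
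(a) The second condition implies $D_n=o(n)$, and $\lambda_n\ge n^{-3}$ for large $n$. Tanh networks are dense in $C(\X)$ \cite{cybenko}, and hence in $L_2(P)$. As $\lambda_n\to0$ and $\Theta_n$ is a sieve, the infimum in Theorem \ref{thm:upper} tends to zero. Letting first $n\to\infty$ and then $\tau\to\infty$ gives
\[
E\big[\norm{\hat f_n-f_0}_n^2+\lambda_nJ(\hat\theta_n)\big]\to0 .
\]
This proves the first assertion. It also shows that $\hat f_n$ belongs to the separable class $\mathcal G_n=\{f_\theta:J(\theta)\le1/\lambda_n\}$ with probability tending to one. Proposition \ref{prop:size} with $B=1/\lambda_n$ and $R^{d+q}=\max\{1,B/(\log n)^d\}$ gives
\[
\size_n(\mathcal G_n)\le C\big\{(\log n)^d+((\log n)^q/\lambda_n)^{d/(d+q)}\big\}=o(n).
\]
The second assertion now follows from Lemma \ref{lem:ulln}, because $\frac12\min\{1,u^2\}\le\chi(u)\le\min\{1,u^2\}$.

(b) Suppose that $\lambda_nn^{1+q/d}/(\log n)^q$ is bounded along a subsequence. Along it, $n\lambda_n(\log n)^q\to0$ and $v_n$ is bounded away from zero. Theorem \ref{thm:lower} then contradicts consistency.

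Next suppose that $\lambda_n\ge\lambda_0>0$ along a subsequence. Comparison with $\theta=0$ in \eqref{eq:est} gives $J(\hat\theta_n)=O_p(1)$. Let $\hat\alpha$ be the vector of output weights of $\hat\theta_n$, including the bias, and let $0<t<1$. Multiplying $\hat\alpha$ by $1-t$ lowers $J$ by at least $t\norm{\hat\alpha}_q^q$. So \eqref{eq:est} gives
\[
\lambda_0\norm{\hat\alpha}_q^q\le2\ip{Y-\hat f_n}{\hat f_n}+t\norm{\hat f_n}_n^2+\eta_n/t=t\norm{f_0}^2+o_p(1),
\]
where the equality uses consistency and the law of large numbers. Since $t$ is arbitrary, $\norm{\hat\alpha}_q\to0$ in probability. From $|\tanh u|\le|u|$, the Cauchy--Schwarz inequality and $q\le2$,
\[
\norm{\hat f_n}_\infty\le\norm{\hat\alpha}_q\big(1+2\rho\norm{\hat\theta_n}_q\big)\to0\quad\text{in probability}.
\]
Consistency then forces $\norm{f_0}=0$, a contradiction.
\end{proof}

If $|f_0|\le T$, part (a) implies that $\hat f_n$ truncated to $[-T,T]$ is consistent in $L_2(P)$. The choice $\lambda_n=10/n$ in the simulations of \cite{shenlin} satisfies \eqref{eq:star} in every dimension, so it is consistent without any constraint on the network.

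Part (b) does not conflict with \eqref{eq:SL}, which allows smaller $\lambda_n$ but forces $V_n=o(\sqrt n)$. In that regime a standard argument applies. The units form a VC-subgraph class, so $E\sup|\ip\epsilon{f_\theta}|\le C\sigma V_n/\sqrt n$ over all networks with $\sum_j|\alpha_j|\le V_n$ (Theorem 2.14.1 in \cite{vdvw}). By \eqref{eq:basic}, $\lambda_n\to0$ is then enough.

The bounds also determine rates of convergence.

\begin{cor}
Let $\Theta_n=\Theta$ and $\eta_n=O(1/n)$. Suppose that $P$ has a bounded density and that the errors are sub-Gaussian with $\sigma>0$.
\begin{enumerate}
\item[(a)] If $f_0$ is a tanh network and $n^{-1-q/d}(\log n)^q\le\lambda_n=o(n^{-1}(\log n)^{-q})$, then $n\norm{\hat f_n-f_0}_n^2/D_n$ and its reciprocal are both bounded in probability.
\item[(b)] If $s>0$ and $\lambda_n\asymp n^{-1-q/(2s+d)}(\log n)^q$, then $E\norm{\hat f_n-f_0}_n^2=O(n^{-2s/(2s+d)})$, uniformly over $f_0$ in a ball of the Sobolev space $H^s(\R^d)$.
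\end{enumerate}
\end{cor}

\begin{proof}
(a) The infimum in Theorem \ref{thm:upper} is $O(\lambda_n)=o(D_n/n)$. Combine that theorem, with $\zeta_i=0$, and Theorem \ref{thm:lower}.

(b) Let $K=\lceil n^{1/(2s+d)}\rceil$, so that $D_n\asymp K^d$. Multiply $f_0$ by a smooth cutoff that equals one on $[-\rho,\rho]^d$ and is supported in $(-\pi\rho,\pi\rho)^d$. Let $g$ be the Fourier sum of the product over $\norm k_\infty\le K$, with coefficients $c$. Then $\norm{g-f_0}\le CK^{-s}$ and $\norm c_1\le CK^{d/2}$. Apply Proposition \ref{prop:approx} with $\delta=1/(4(2s+d))$, so that $n^\delta\le K^{1/4}$. Since $1+dq/2\le d+q-1/2$, we get $J(\vartheta)\le CK^{d+q}/(\log n)^q$. Hence $\norm{f_\vartheta-f_0}^2+\lambda_nJ(\vartheta)\le C(K^{-2s}+K^d/n)$, and Theorem \ref{thm:upper} gives the claim.
\end{proof}

The rate in (b) is the classical minimax rate \cite{stone}. By Theorem \ref{thm:lower}, no tuning sequence of smaller order attains it.

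\section{Conclusion}\label{sec:conc}
For tanh networks with one hidden layer, a penalty on all weights makes constraints on the network unnecessary, and \eqref{eq:star} describes exactly when the resulting estimator is consistent. The threshold has a simple interpretation. A fixed fraction of the noise can be fitted by about $n$ units with slopes of order $n^{1/d}/\log n$, at a penalty of order $n^{1+q/d}/(\log n)^q$. Proposition \ref{prop:size} shows that no network does so at a penalty of smaller order.

The results concern approximate global minimizers in fixed dimension. Necessity is proved in the empirical norm used in \cite{shenlin}; whether exact minimizers can be consistent at new design points below the threshold is left open. The upper bound relies on the poles of tanh, so the thresholds for ReLU networks and for deeper networks require other arguments.

\end{document}
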